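# FIVE SOR-LIKE METHODS ARE NEARLY OPTIMAL IN THE WORST CASE FOR SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the cost of solving a saddle point problem with a symmetric positive definite block $A$ and a full-rank constraint block $B$. Spectral bounds are given for $A$, $B^TB$, the Schur complement and the reduced Hessian. An algorithm may multiply by $A$, $B$ and $B^T$, and may solve with $A$ and $B^TB$ after any nonnegative shift; a solve is charged at least as much as a product. We prove that every such algorithm, even an adaptive randomized one, is matched in all its operation counts at once by one of five accelerated SOR-like methods. The comparison holds up to an absolute constant and, in one count of one method, a logarithm that cannot be removed in general. It concerns the worst case over all dimensions, at high accuracy, for condition number bounds above an absolute constant. None of the five methods can be omitted. In particular, the numbers of products with $A$ and with $B$ cannot in general be minimized simultaneously.

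AMS Mathematics Subject Classification: 65F10, 65F08, 68Q17

*Key words and phrases*: Saddle point problems; SOR-like method; Schur complement; lower bound; randomized algorithm

## 1. Introduction

Consider the linear system

$$\begin{pmatrix} A & B \\ B^T & 0 \end{pmatrix}\begin{pmatrix} x \\ y \end{pmatrix}=\begin{pmatrix} b \\ q \end{pmatrix}, \tag{1}$$

in which $A\in\mathbb R^{m\times m}$ is symmetric positive definite and $B\in\mathbb R^{m\times n}$ has rank $n<m$. Such systems arise in incompressible flow, mixed finite elements and constrained optimization [2].

Golub, Wu and Yuan [8] proposed the SOR-like method for (1), and Bai, Parlett and Wang [1] optimized its two-parameter version. Feng and Shao [6] added further parameters, compared several preconditioners, and discussed replacing the solves with $A$ by inner iterations. They left the best choice of parameters open. Later variants with four and five parameters turned out to have the same optimal factor as each other [13, 19]. Competing approaches include block triangular preconditioning [3, 22], augmented Lagrangian methods [7] and null-space methods [9]. These methods spend their work on different operations, so iteration counts alone cannot rank them.

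Lower bounds have mainly come from optimization [12, 14, 15, 17, 21]. Write $\kappa$ for the condition number. When only $\kappa(A)$ and $\kappa(B^TB)$ are known, Salim and co-workers [16] use $O(\sqrt{\kappa(A)})$ products with $A$ and $O(\sqrt{\kappa(A)\kappa(B^TB)})$ products with $B$ per digit. Both counts are optimal for linear-span methods. See [10] for an extension of this simultaneous optimality and [4] for recent accelerated methods. These lower bounds are not stated in terms of the Schur complement or the reduced Hessian, whose spectra govern SOR-like and null-space methods.

Here we treat all four spectra together. Let $\alpha^2,\beta^2,\sigma^2,\zeta^2$ bound the condition numbers of $A$, $B^TB$, the Schur complement and the reduced Hessian; without loss, $\zeta\le\alpha$ and $\beta\le\alpha\sigma$. Let a product and a solve with $A$ have prices $\pi_1\le\pi_2$. Let a product with $B$ and a solve with $B^TB$ have prices $\pi_3\le\pi_4$. If the four bounds exceed an absolute constant, the least worst-case cost per digit at high accuracy is

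$$\min\{\sigma(\pi_2+\pi_3),\ \sigma(\alpha\pi_1+\pi_3),\ \alpha(\pi_1+\sigma\pi_3),\ \zeta(\pi_1+\beta\pi_3),\ \zeta(\pi_1+\pi_4)\},$$

up to an absolute constant and a factor of at most $1+\log(\alpha/\zeta)$ on $\beta$. Each term is the cost of an SOR-like method. The methods are assembled from known ideas. The main contribution is the lower bound, which needs no linear-span assumption and allows randomization. The setting of [16] is the case $\zeta=\alpha$, $\sigma=\alpha\beta$ without solves.

Section 2 defines the model and the five methods. Section 3 proves the lower bounds. Section 4 works out two examples.

## 2. The five SOR-like methods

We write $f\lesssim g$ if $f\le Cg$ with an absolute constant $C$, and $f\asymp g$ if also $g\lesssim f$. Hermitian matrices are compared in the Loewner order. Put

$$T=B^TB,\qquad S=B^TA^{-1}B,\qquad A_Z=Z^TAZ,$$

where the columns of $Z$ are an orthonormal basis of $\ker B^T$.

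The class $\mathcal K(\alpha,\beta,\sigma,\zeta)$ consists of all problems (1), of any dimension, supplied with four positive intervals that contain the spectra of $A,T,S,A_Z$. The ratios of their endpoints are at most $\alpha^2,\beta^2,\sigma^2,\zeta^2$. Since $\kappa(A_Z)\le\kappa(A)$ and $\kappa(T)\le\kappa(A)\kappa(S)$, we always assume

$$\zeta\le\alpha,\qquad \beta\le\alpha\sigma. \tag{2}$$

Fixed symmetric positive definite preconditioners $P_1,P_2$ are included by taking $P_1^{-1/2}AP_1^{-1/2}$ and $P_1^{-1/2}BP_2^{-1/2}$ as the blocks.

An *algorithm* receives $b$, $q$ and the four intervals. It accesses the matrices only through the operations

- (O1) $v\mapsto Av$;
- (O2) $v\mapsto (A+\tau I)^{-1}v$;
- (O3) $v\mapsto Bv$ or $v\mapsto B^Tv$;
- (O4) $v\mapsto (T+\tau I)^{-1}v$.

The operation, the vector $v$, the shift $\tau\ge0$ and the final output are arbitrary measurable functions of the input, earlier answers and random bits. Arithmetic is exact.

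The algorithm has *budget* $N=(N_1,N_2,N_3,N_4)$, where $N_2\le N_1$ and $N_4\le N_3$, if it always makes

- at most $N_1$ calls of (O1) and (O2) together, at most $N_2$ of them being (O2);
- at most $N_3$ calls of (O3) and (O4) together, at most $N_4$ of them being (O4).

It is *$\varepsilon$-accurate* if, on every problem in the class, its relative error in the norm $(x^TAx+y^TSy)^{1/2}$ is at most $\varepsilon$ with probability at least $1/2$.

Let $G,Q$ be symmetric positive definite and let $\theta\in\{0,1\}$. Replacing $A$ and $b$ by

$$A_+=A+\theta BQ^{-1}B^T,\qquad b_+=b+\theta BQ^{-1}q$$

does not change the solution. All five methods use the step

$$\begin{aligned}x^{(k+1)}&=x^{(k)}+G^{-1}(b_+-A_+x^{(k)}-By^{(k)}),\\ y^{(k+1)}&=y^{(k)}+Q^{-1}(B^Tx^{(k+1)}-q),\end{aligned} \tag{3}$$

started from zero and accelerated by the Chebyshev semi-iteration. For $\theta=0$ and $G=A/\omega$, step (3) is that of [6] with $r=\omega$, after a scalar is absorbed into $Q$.

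We first recall the standard Chebyshev estimate [20].

**Lemma 1.** *Given a positive interval with endpoint ratio $\kappa$ and $0<\eta\le1/2$, there is a polynomial $P$ of degree $O(\sqrt\kappa\log(1/\eta))$ with $|1-tP(t)|\le\eta$ on that interval. If $H,G_0$ are symmetric positive definite and the interval contains the spectrum of $G_0^{-1}H$, then*

$$(1-\eta)H^{-1}\le P(G_0^{-1}H)G_0^{-1}\le(1+\eta)H^{-1}.$$

Taking $\eta=1/3$ and multiplying by $3$ gives an operator between $2H^{-1}$ and $4H^{-1}$. We call it the *Chebyshev inverse of $H$ based on $G_0$*. It costs $O(\sqrt\kappa)$ applications of $H$ and $G_0^{-1}$.

The next lemma is essentially due to Bramble and Pasciak [3].

**Lemma 2.** *Let $S_+=B^TA_+^{-1}B$. Suppose that $2G\le A_+\le4G$ and $Q/3\le S_+\le\kappa Q$, where $\kappa\ge1$. Then the accelerated iteration (3) reduces the error by a factor $\eta\le1/2$ in $O(\sqrt\kappa\log(1/\eta))$ steps, in the norm defined by $\mathcal H=\operatorname{diag}(A_+-G,Q)$.*

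*Proof.* The iteration matrix is $I-\mathcal M$, where

$$\mathcal M=\begin{pmatrix}G^{-1}A_+&G^{-1}B\\ Q^{-1}B^T(G^{-1}A_+-I)&Q^{-1}B^TG^{-1}B\end{pmatrix}.$$

The matrix $\mathcal H\mathcal M$ is symmetric, with quadratic form

$$(A_+x+By)^T(G^{-1}-A_+^{-1})(A_+x+By)+y^TS_+y.$$

Since $A_+^{-1}\le G^{-1}-A_+^{-1}\le3A_+^{-1}$, this form lies between $\frac13(x^TA_+x+y^TS_+y)$ and $6x^TA_+x+7y^TS_+y$. So $\mathcal M$ is $\mathcal H$-self-adjoint with spectrum in $[1/9,12\kappa]$. Apply Lemma 1. □

Define

$$\begin{gathered}v_1=(\sigma,\sigma,\sigma,0),\qquad v_2=(\alpha\sigma,0,\sigma,0),\qquad v_3=(\alpha,0,\alpha\sigma,0),\\ v_4=(\zeta,0,\zeta\beta,0),\qquad v_5=(\zeta,0,\zeta,\zeta).\end{gathered} \tag{4}$$

Also put $L=1+\log(\alpha/\zeta)$ and $v_4^L=(\zeta,0,L\zeta\beta,0)$.

**Theorem 1.** *Assume (2) and $\varepsilon\le1/(2\alpha\sigma)$. For each $v\in\{v_1,v_2,v_3,v_4^L,v_5\}$, there is a choice of $\theta,G,Q$ for which the accelerated iteration (3) is $\varepsilon$-accurate with budget $O(\log(1/\varepsilon))\,v$.*

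*Proof.* Let the spectra of $A$ and $S$ lie in $[\Lambda/\alpha^2,\Lambda]$ and $[h,\sigma^2h]$.

*Method 1.* Take $\theta=0$, $Q=hI$ and $G=A/2$. Lemma 2 applies with $\kappa=\sigma^2$.

*Method 2.* Use the same $\theta$ and $Q$, and let $G^{-1}$ be the Chebyshev inverse of $A$ based on $I$. Each step now uses $O(\alpha)$ products with $A$.

In the remaining methods $\theta=1$, so $S_+^{-1}=S^{-1}+Q^{-1}$. We arrange that $S^{-1}\le2Q^{-1}$ and take for $G^{-1}$ the Chebyshev inverse of $A_+$ based on some $G_0$. Lemma 2 then applies with $\kappa=1$.

*Method 3.* Take $Q=hI$ and put $H=\Lambda I+BB^T/h$. Then $H/\alpha^2\le A_+\le H$. Since $BB^T\le\sigma^2hA$, we have $\kappa(H)\le1+\sigma^2$. Let $G_0^{-1}$ be the Chebyshev inverse of $H$ based on $I$. It needs $O(\sigma)$ calls of (O3) and no others. Hence $G^{-1}$ needs $O(\alpha)$ calls of (O1) and $O(\alpha\sigma)$ calls of (O3).

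*Method 4.* Take the polynomial $P$ of Lemma 1 for the interval of $T$, with $\eta=\zeta/(2\alpha)$. Its degree is $O(L\beta)$. Put $Q^{-1}=\Lambda P(T)$, so that $S^{-1}\le\Lambda T^{-1}\le2Q^{-1}$.

The matrix $F=I-BP(T)B^T$ is the identity on $\ker B^T$ and has norm at most $\eta$ on the range of $B$. As $A_+=A+\Lambda(I-F)$, we have

$$(v+u)^TA_+(v+u)\asymp v^TAv+\Lambda|u|^2\qquad(v\in\ker B^T,\ u\in\operatorname{range}B).$$

From the given intervals choose $\mu\in[\Lambda\zeta^2/\alpha^2,\Lambda]$ such that $[\mu/\zeta^2,\mu]$ contains the spectrum of $A_Z$. Put $G_0^{-1}=\Lambda^{-1}I+\mu^{-1}F^2$. This operator is $\asymp\mu^{-1}I$ on $\ker B^T$ and $\asymp\Lambda^{-1}I$ on the range of $B$. Thus $\zeta^{-2}G_0\lesssim A_+\lesssim G_0$. So $G^{-1}$ needs $O(\zeta)$ calls of (O1) and $O(L\zeta\beta)$ calls of (O3).

*Method 5.* Proceed as in Method 4 with $T^{-1}$ in place of $P(T)$.

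In every case $A\le A_+\lesssim(\alpha\sigma)^2A$ and $(\alpha\sigma)^{-2}S\lesssim Q\lesssim S$. Passing from the norm of Lemma 2 to the required norm therefore adds $O(\log(2\alpha\sigma))$ to $\log(1/\varepsilon)$. □

Method 3 combines augmentation [7] with a linear form of gradient sliding [11]. Method 4 uses Chebyshev polynomials in $T$ as in [16, 17]. Method 5 has the same counts as projected conjugate gradients [9].

## 3. The lower bounds

Our hard problems are direct sums of small problems that depend rationally on a real parameter $\xi$. The solution has a pole near the origin, while the four operations can only create poles far from it.

For a complex rational matrix function $F$, put $F^*(\xi)=F(\bar\xi)^*$. Define its *weight* by

$$\operatorname{wt}F=\sum_j|\xi_j|^{-1},$$

where the $\xi_j$ are the zeros, with multiplicity, of the least common denominator of its entries.

A *hard family* is a pair of rational matrix functions $A=A^*$ and $B$, bounded on $\mathbb R$, with the following properties. Here $B^*$ replaces $B^T$ in all definitions.

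- (a) For real $\xi$, the spectra of $A,T,S,A_Z$ lie in four fixed compact positive intervals.
- (b) For all $\tau\ge0$, every pole of $A$, $(A+\tau I)^{-1}$, $B$ and $(T+\tau I)^{-1}$ has modulus at least $4$.
- (c) The matrix $K=\begin{pmatrix}A&B\\B^*&0\end{pmatrix}$ is singular at some $\xi_0=iy_0$ with $0<y_0\le2$.

Let $t_1,\dots,t_4$ bound the weights of the four functions in (b), uniformly in $\tau$.

If $\ker B^*$ is spanned by a rational vector $k$, the leading block of $K^{-1}$ is $kk^*/E$, where $E=k^*Ak$. In that case (c) follows from $E(\xi_0)=0$ and $(kk^*)(\xi_0)\ne0$.

The next lemma combines a classical Blaschke product argument [18] with simulation under a random rotation, as in [5].

**Lemma 3.** *For each hard family there is $c_0>0$ with the following property. If an algorithm with budget $N$ is $\varepsilon$-accurate on a class that admits the intervals in (a), then*

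$$\sum_{i=1}^4t_iN_i\ge\tfrac15\log(c_0/\varepsilon).$$

*Proof. Step 1: rational approximation.* Let $X$ be the leading block of $K^{-1}$. The solution for the right-hand side $(b,q)$ is

$$x=BT^{-1}q+X(b-ABT^{-1}q),\qquad y=T^{-1}B^*(b-Ax).$$

By (b) and (c), $X$ must have a pole at $\xi_0$. Take $q=0$ and a constant $b$ such that $x=Xb$ has a pole there.

Call a rational vector function $f$ *reachable* if it is bounded on $\mathbb R$ and has a common denominator that is the product of the denominators of a list of operations within the budget. Let $\Theta$ be the Blaschke product of the upper half-plane whose zeros are the zeros of that denominator in this half-plane. Then

$$|\Theta(\xi_0)|\ge\prod_j\frac{|\xi_j|-2}{|\xi_j|+2}\ge\exp\Big(-5\sum_it_iN_i\Big)=:\delta_N.$$

Let $\Theta_0$ be the Blaschke product whose zeros are the upper poles of $x$, with their exact orders. Then $\Theta_0(\xi_0)=0$ and $x_*=(\Theta_0x)(\xi_0)\neq0$. The function $g=\Theta\Theta_0(x-f)$ is holomorphic in the upper half-plane and satisfies

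$$|g|=|x-f|\ \text{ on }\mathbb R,\qquad |g(\xi_0)|\ge|x_*|\delta_N.$$

*Step 2: sampling.* Pass to the variable $\omega=(\xi-\xi_0)/(\xi-\bar\xi_0)$. The Hermitian parts of $A$ and $T$ are positive definite on an annulus around $|\omega|=1$. Hence no shifted inverse has a pole in this annulus.

For fixed $N$, the functions $g$ therefore have bounded degree and no poles in a fixed disc $|\omega|\le\rho$ with $\rho>1$. Normalized in $L^2$ of the unit circle, such functions form an equicontinuous family. Indeed, when their denominators are normalized to equal $1$ at $0$, both numerators and denominators range over bounded sets of polynomials, and the denominators stay away from zero on the circle.

Riemann sums thus converge uniformly on this family. Take $M$ equally spaced points of the circle, all different from $1$, with real preimages $\xi^{(1)},\dots,\xi^{(M)}$. For large $M$, the mean value inequality gives, for every reachable $f$,

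$$\|x-f\|_M:=\Big(\frac1M\sum_{l=1}^M|(x-f)(\xi^{(l)})|^2\Big)^{1/2}\ge\tfrac12|x_*|\delta_N. \tag{5}$$

*Step 3: hiding the coordinates.* Form the direct sum of the $M$ sampled problems. Regard it as a real problem $(A_0,B_0,b_0,0)$ on Euclidean spaces $X_0,Y_0$ with norm $\|\cdot\|_M$. For a large integer $D$, give the algorithm the problem

$$U^T(A_0\otimes I_D)U,\qquad U^T(B_0\otimes I_D)V,\qquad U^T(b_0\otimes e_1),\qquad q=0,$$

where $U,V$ are independent Haar orthogonal matrices. By (a), this problem belongs to the class.

Fix the random bits of the algorithm, and expose $U,V$ only as they are needed, starting with $U^T(b_0\otimes e_1)$. Conditionally on the past, $U$ maps the orthogonal complement of its exposed domain uniformly and isometrically onto the complement of its exposed range. The same holds for $V$.

If a query has a new orthogonal component, its image direction can thus be generated by projecting a fresh standard Gaussian vector onto the complement of the exposed range. To answer the query, we apply the unrotated operation and expose $U^T$ or $V^T$ on the result. Treat the output $\hat x$ as a final query that needs no answer. The exposed ranges are then spanned by $b_0\otimes e_1$, the Gaussian vectors used, and the results of the unrotated operations.

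Draw $\lceil N_1+N_3\rceil+1$ Gaussian vectors for each space in advance, and view them as matrices with $D$ columns. Let $\mathcal E\subset\mathbb R^D$ be the span of all their rows. Its distribution is rotation invariant, and its dimension is bounded independently of $D$. For large $D$, we have $\operatorname{dist}(e_1,\mathcal E)\ge1/2$ with probability at least $3/4$.

Every unrotated operation acts only on the first tensor factor. By induction on the calls,

$$U\hat x\in f\otimes e_1+X_0\otimes\mathcal E,$$

where $f$ is the sample vector of a reachable function. Project the second factor onto $\mathcal E^\perp$ and use (5). With probability at least $3/4$, the error in $x$ is at least $|x_*|\delta_N/4$.

The norm of the solution is bounded independently of $M$ and $D$. So the relative error is then at least $c_0\delta_N$, with $c_0$ depending only on the family. Averaging over the random bits shows that $\varepsilon\ge c_0\delta_N$. □

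In the next four lemmas, $\alpha,\beta,\sigma,\zeta\ge8$ satisfy (2). We call a hard family *admissible* if its four interval ratios are $\lesssim\alpha^2,\beta^2,\sigma^2,\zeta^2$. For $r>0$ put

$$\ell_r=1+i\xi/r,\qquad w_r=\ell_r\ell_r^*=1+\xi^2/r^2.$$

For real $\xi$ and $r\le r'$, we have $1\le w_r/w_{r'}\le(r'/r)^2$.

**Lemma 4.** *(i) If $\zeta\beta\ge\alpha\sigma$, there is an admissible family with*

$$(t_1,t_2,t_3,t_4)\lesssim\Big(\frac1\alpha,\ \frac1\sigma+\frac1\alpha,\ \frac1{\zeta\beta},\ \frac1\zeta\Big).$$

*(ii) There is always an admissible family with $(t_1,t_2,t_3,t_4)\lesssim(1/\zeta,\ 1/\sigma+1/\zeta,\ 0,\ 0)$.*

*Proof.* (i) Put $\gamma=\alpha\sigma/\beta\in[1,\zeta]$, $a=w_\sigma/w_{\alpha\sigma}$ and $d=\xi/\ell_\alpha$. For real $\xi$ and $x\in\mathbb C^3$ define

$$x^*Ax=a|x_1|^2+|dx_1+\alpha x_2|^2+\gamma^2|x_3|^2,\qquad B^*x=\Big(\frac\alpha\gamma x_2,\ \frac{x_3-\xi x_1/\zeta}{\ell_{\zeta\beta}}\Big).$$

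Since $1\le a\le\alpha^2$ and $|d|\le\alpha$, the spectrum of $A$ lies in $[1/3,3\alpha^2]$. That of $T=\operatorname{diag}(\alpha^2/\gamma^2,w_\zeta/w_{\zeta\beta})$ lies in $[1,\beta^2]$. The kernel of $B^*$ is spanned by $k=(1,0,\xi/\zeta)^T$, and

$$E=a+dd^*+\gamma^2\xi^2/\zeta^2,\qquad A_Z=E/w_\zeta\in[1,3\zeta^2].$$

On the segment from $0$ to $i$, the function $E$ is real, with $E(0)=1$ and $E(i)<0$. This gives (c).

In the variables $\sqrt a\,x_1$, $dx_1+\alpha x_2$, $\gamma x_3$, the matrix $A$ becomes the identity. Hence

$$\gamma^2S=\operatorname{diag}(1,1/w_{\zeta\beta})+gg^*,\qquad g=\frac1{\sqrt a}\Big(d,\ \frac{\gamma\xi}{\zeta\ell_{\zeta\beta}}\Big)^T.$$

Here

$$|g_1|^2\le\frac{\xi^2}{w_\sigma}\le\sigma^2,\qquad |g_2|^2=\frac{\xi^2}{w_\sigma}\cdot\frac{(\alpha\sigma)^2+\xi^2}{(\zeta\beta)^2+\xi^2}\le\sigma^2.$$

So $\gamma^2S$ has trace at most $4\sigma^2$. For $|\xi|\le\zeta\beta$ it is at least $I/2$. For $|\xi|\ge\zeta\beta$ its determinant is at least $|g_2|^2\ge\sigma^2/4$. Its spectrum therefore lies in $[1/16,4\sigma^2]$.

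The poles of $A$ and $B$ are explicit. The two poles of $(T+\tau I)^{-1}$ have modulus at least $\zeta$. The leading $2\times2$ block of $A+\tau I$ has determinant

$$(\alpha^2+\tau)\Big(a+\tau+\frac{\tau\,dd^*}{\alpha^2+\tau}\Big).$$

It has at most four zeros. None lies in the disc $|\xi|\le\frac12\min(\alpha,\sigma)$, because $|a-1|\le1/3$ and $|dd^*|\le\alpha^2/3$ there. This proves (b) and the bounds on the weights.

(ii) Delete $x_3$, replace $\alpha$ by $\zeta$, and take $B^*x=x_2$. Then $T=1$, $A_Z=a+dd^*\in[1,2\zeta^2]$ and $\zeta^2S=1+|g_1|^2\in[1,2\sigma^2]$. The other checks are unchanged. □

The next two families share a common core. Suppose that $\max(\sigma,\zeta)\le p\le\alpha\sigma$, and put

$$s=p/\sigma\in[1,\alpha],\qquad \chi=\alpha s,\qquad z=\max(1,\chi/\zeta^2).$$

Then $\max(1,s^2/\zeta^2)\le z\le\alpha^2/\zeta^2$. With $a_0=w_\sigma/w_p\in[1,s^2]$, define on $\mathbb C^2$

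$$A_c=\operatorname{diag}(a_0,\alpha^2),\qquad B_c^*x=\frac{\ell_\zeta x_2-\sqrt z\,\ell_1x_1/\alpha}{\ell_p}. \tag{6}$$

For real $\xi$, the kernel vector $k=(\ell_\zeta,\sqrt z\,\ell_1/\alpha)^T$ satisfies $w_\zeta\le|k|^2\le2w_\zeta$. Since $a_0w_\zeta\le w_1+s^2\xi^2/\zeta^2\le2zw_1$, we have

$$E=a_0w_\zeta+zw_1\in[zw_1,3zw_1].$$

For the core we therefore obtain

$$T=\frac{|k|^2}{w_p}\in\Big[1,\frac{2p^2}{\zeta^2}\Big],\quad A_Z=\frac E{|k|^2}\in\Big[\frac z2,3z\zeta^2\Big],\quad S=\frac{E}{\alpha^2w_\sigma}\in\Big[\frac z{\alpha^2},\frac{3z\sigma^2}{\alpha^2}\Big]. \tag{7}$$

The poles of $(T+\tau)^{-1}$ are among the two zeros of $zw_1/\alpha^2+w_\zeta+\tau w_p$. They have modulus at least $\zeta/\sqrt2$.

**Lemma 5.** *With $p=\min(\sigma,\zeta\beta)$, there is an admissible family with $(t_1,t_2,t_3,t_4)\lesssim(0,\ 0,\ 1/p,\ 1/\zeta+1/p)$.*

*Proof.* Use (6) with $\sigma$ replaced by $p$ and $\zeta$ by $\min(\zeta,p)$. Then $a_0=1$, so $A_c$ is constant. The spectral bounds follow from (7). Property (c) follows from $E(i)>0>E(2i)$. □

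For the next family we must move the poles of $A_c$ from $\pm ip$ out to $\pm i\alpha\sigma$. Doing so directly would destroy (7). We repair this with constant auxiliary eigenvalues, which rational rotations shift by one place as the moving eigenvalue passes them.

**Lemma 6.** *Suppose that $\sigma\le\zeta\beta$, and let $p=\min(\alpha\sigma,\zeta\beta)$. There is an admissible family with*

$$(t_1,t_2,t_3,t_4)\lesssim\Big(\frac1{\alpha\sigma},\ \frac1\sigma,\ \frac1p,\ \frac1\zeta\Big).$$

*Proof.* Put $J=1+\lfloor\log_2(\alpha/s)\rfloor$. For $1\le j\le J$, put $r_j=2^jp$ and $d_j=4^js^2$.

*Step 1: constant blocks.* Let $\delta=\max(1,s/\zeta)\in[1,p/\zeta]$, and define

$$A_j=\operatorname{diag}(d_j,\chi^2/d_j),\qquad B_j=\frac{\delta}{\sqrt{\chi+d_j}}\begin{pmatrix}\sqrt{d_j}\\-\sqrt\chi\end{pmatrix}.$$

The spectrum of $A_j$ lies in $[1/4,4\alpha^2]$. For this block, $T=\delta^2$, $A_Z=\chi$ and $S=\delta^2/\chi$. These values lie in the intervals (7), because $z\le\chi\le z\zeta^2$ and

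$$\chi z/\alpha^2=\max(\chi/\alpha^2,s^2/\zeta^2)\le\delta^2\le p^2/\zeta^2\le\sigma^2\chi z/\alpha^2.$$

Let $(A',B')$ be the direct sum of the core and these $J$ blocks. It has the required interval ratios. Number the first coordinates of its summands $0,\dots,J$. On these coordinates, $A'$ equals $D'=\operatorname{diag}(a_0,d_1,\dots,d_J)$.

*Step 2: the family.* Obtain $A$ from $A'$ by replacing $a_0$ with $a=w_\sigma/w_{\alpha\sigma}$. The function $aw_\zeta+zw_1$ is positive at $i$ and negative at $2i$. Let $\xi_0=iy_0$ be a zero between them. Put

$$u_j=\frac{\xi^2+y_0^2}{\xi^2+r_j^2},\qquad \cos\varphi_j=\frac{1-u_j^2}{1+u_j^2},\qquad \sin\varphi_j=\frac{2u_j}{1+u_j^2}.$$

Let $\Gamma_j$ be the rotation through $\varphi_j$ in coordinates $j-1,j$. Define $R=\Gamma_1\cdots\Gamma_J$ and $B=RB'$.

Since $R(\xi_0)=I$, the matrix $K(\xi_0)$ has a direct summand with determinant $-(aw_\zeta+zw_1)/w_p=0$. This proves (c).

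Each $\Gamma_j$ has four poles, of modulus at least $2^{-1/4}r_j$. Hence

$$\operatorname{wt}B\lesssim 1/p+\sum_j1/r_j\lesssim1/p.$$

As $R^*R=I$, the matrix $T$ is that of $(A',B')$. The poles of $A$ are $\pm i\alpha\sigma$, and the two poles of $(A+\tau I)^{-1}$ have modulus at least $\sigma$. This proves (b) and the bounds on the weights.

*Step 3: the spectra.* It remains to show that $R^TAR\asymp A'$ for real $\xi$. Indeed, $(A,B)$ is orthogonally equivalent to $(R^TAR,B')$, so its spectral bounds then differ from those of $(A',B')$ by absolute factors.

For $0\le j\le J$, put

$$D_j=\operatorname{diag}(d_1,\dots,d_j,a,d_{j+1},\dots,d_J),$$

so that $A$ equals $D_0$ on coordinates $0,\dots,J$. Let $l$ be the number of indices $j$ with $r_j\le|\xi|$. If $l=0$, then $a\asymp a_0\asymp w_\sigma$. If $l\ge1$, then $a\asymp d_l$ and $a_0\asymp d_1$. In both cases $D_l\asymp D'$.

We use an elementary fact. Let $\Delta$ be a positive diagonal $2\times2$ matrix with condition number $\varrho$. Let $\tilde\Delta$ be $\Delta$ with its entries exchanged, and let $\Gamma$ be the rotation through $\varphi\in[0,\pi/2]$. Then

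$$\|\Delta^{1/2}\Gamma\tilde\Delta^{-1/2}\|\le1+\sqrt\varrho\cos\varphi,\qquad \|\Delta^{1/2}\Gamma\Delta^{-1/2}\|\le1+\sqrt\varrho\sin\varphi. \tag{8}$$

Both matrices have determinant one, so their inverses obey the same bounds.

For $j\le l$, compare $\Gamma_j^TD_{j-1}\Gamma_j$ with $D_j$ by the first bound. Here $\varrho\asymp4^{l-j}$ and $\cos\varphi_j\le2r_j^2/\xi^2\le2\cdot4^{j-l}$. So $\sqrt\varrho\cos\varphi_j\lesssim2^{j-l}$.

For $j>l$, compare $\Gamma_j^TD_l\Gamma_j$ with $D_l$ by the second bound. Here

$$\sin\varphi_j\le2(\xi^2+4)/r_j^2\lesssim4^{l-j},$$

and $\varrho\asymp1$ unless $l=0$ and $j=1$. In that case $|\xi|<2p$, and

$$\sqrt\varrho\,\sin\varphi_1\lesssim\frac{p}{\sqrt{\sigma^2+\xi^2}}\cdot\frac{\xi^2+4}{p^2}\lesssim1.$$

The product of all the factors in (8) is thus bounded by an absolute constant. Hence $R^TD_0R\asymp D_l\asymp D'$. □

The last family shows that the logarithm in Method 4 can be necessary.

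**Lemma 7.** *If $\sigma\ge\alpha\beta$, there is an admissible family with $(t_1,t_2,t_3,t_4)\lesssim(0,\ 0,\ 1/(L\zeta\beta),\ 1/\zeta)$.*

*Proof.* Put $J=1+\lfloor\log_2(\alpha/\zeta)\rfloor\asymp L$, $r=J\zeta$ and $\psi=\ell_r^*/\ell_r$. For $x=(x_0,\dots,x_J)$ define

$$x^*Ax=|x|^2+\zeta^2|2^Jx_J-x_0|^2,\qquad (B^*x)_j=\frac{\ell_rx_j-\frac12\ell_r^*x_{j-1}}{\ell_{r\beta}}\quad(1\le j\le J).$$

Then $A$ is constant, $I\le A\lesssim\alpha^2I$, and $\operatorname{wt}B=1/(r\beta)$. With $\Psi=\operatorname{diag}(\psi,\dots,\psi^J)$,

$$T=\frac{w_r}{w_{r\beta}}\,\Psi\operatorname{tridiag}\big(-\tfrac12,\tfrac54,-\tfrac12\big)\Psi^{-1}.$$

So the spectrum of $T$ lies in $[1/4,9\beta^2/4]$, and that of $S$ lies in an interval of ratio $\lesssim\alpha^2\beta^2\le\sigma^2$. The function $(T+\tau I)^{-1}$ has a common denominator with at most $4J$ zeros, all of modulus at least $r$. Its weight is at most $4/\zeta$.

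The kernel vector is $k_j=(\psi/2)^j$. We have $k^*k\in[1,4/3]$ and

$$E=k^*k+\zeta^2(2-\psi^J-\psi^{-J}).$$

For real $\xi$, this gives $A_Z\in[1,5\zeta^2]$. At $\xi=i$ we have $\psi\ge e^{2/r}$, so $E(i)\le4/3-4<0<E(0)$. This gives (c). □

We can now prove the main result.

**Theorem 2.** *There are absolute constants $K_0,c>0$ with the following property. Let $\alpha,\beta,\sigma,\zeta\ge K_0$ satisfy (2). Then there is $\varepsilon_0>0$, depending on these four numbers, such that for $\varepsilon\le\varepsilon_0$ the budget of every $\varepsilon$-accurate algorithm on $\mathcal K(\alpha,\beta,\sigma,\zeta)$ satisfies*

$$N\ge c\log(1/\varepsilon)\,v_j\quad\text{componentwise, for some } j\in\{1,\dots,5\}.$$

*If $\sigma\ge\alpha\beta$, the same holds with $v_4^L$ in place of $v_4$.*

*Proof.* Apply Lemmas 4–7 with parameters $(\alpha/C,\beta/C^2,\sigma/C,\zeta/C)$, where $C$ is a large absolute constant and $K_0=8C^2$. These parameters satisfy (2), and the intervals of the resulting families are admitted by $\mathcal K(\alpha,\beta,\sigma,\zeta)$.

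Use Lemma 3, together with $N_2\le N_1$ and $N_4\le N_3$. For small $\varepsilon$ and a small absolute $c$, the numbers $n_i=N_i/(c\log(1/\varepsilon))$ satisfy

$$n_1\ge\zeta\quad\text{or}\quad n_2\ge\sigma; \tag{9}$$

$$n_3\ge\min(\sigma,\zeta\beta)\quad\text{or}\quad n_4\ge\zeta; \tag{10}$$

$$n_1\ge\alpha\sigma\quad\text{or}\quad n_2\ge\sigma\quad\text{or}\quad n_3\ge\min(\alpha\sigma,\zeta\beta)\quad\text{or}\quad n_4\ge\zeta; \tag{11}$$

$$n_1\ge\alpha\quad\text{or}\quad n_2\ge\sigma\quad\text{or}\quad n_3\ge\zeta\beta\quad\text{or}\quad n_4\ge\zeta. \tag{12}$$

These come from Lemmas 4(ii), 5, 6 and 4(i), in that order. When the hypothesis of Lemma 6 fails, Lemma 5 gives (11). When that of Lemma 4(i) fails, the family used for (11) gives (12).

Suppose first that $n_3<\sigma$. By (10), either $n_3\ge\zeta\beta$ or $n_3\ge n_4\ge\zeta$. In particular $\sigma>\zeta$, so (9) and $n_1\ge n_2$ give $n_1\ge\zeta$. Hence $(n_i)$ dominates $v_4$ or $v_5$.

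Suppose next that $n_3\ge\sigma$ and that $(n_i)$ dominates none of $v_1,v_2,v_4,v_5$. Excluding $v_1$ and $v_2$ gives $n_2<\sigma$ and $n_1<\alpha\sigma$. By (9), $n_1\ge\zeta$. Excluding $v_4$ and $v_5$ now gives $n_3<\zeta\beta$ and $n_4<\zeta$. Then (12) gives $n_1\ge\alpha$, and (11) gives $n_3\ge\alpha\sigma$. So $(n_i)$ dominates $v_3$.

Finally, let $\sigma\ge\alpha\beta$. Then (9) gives $n_1\ge\zeta$. Lemma 7 gives $n_3\ge L\zeta\beta$ or $n_4\ge\zeta$. So $(n_i)$ dominates $v_4^L$ or $v_5$. □

**Corollary 1.** *Let (O1)–(O4) have positive prices with $\pi_1\le\pi_2$ and $\pi_3\le\pi_4$, and put*

$$\Phi(t)=\min\{\sigma(\pi_2+\pi_3),\ \sigma(\alpha\pi_1+\pi_3),\ \alpha(\pi_1+\sigma\pi_3),\ \zeta(\pi_1+t\beta\pi_3),\ \zeta(\pi_1+\pi_4)\}.$$

*Under the hypotheses of Theorems 1 and 2, the least worst-case cost $W$ of an $\varepsilon$-accurate algorithm satisfies*

$$\Phi(1)\log(1/\varepsilon)\lesssim W\lesssim\Phi(L)\log(1/\varepsilon).$$

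*If $\zeta=\alpha$ or $\sigma\ge\alpha\beta$, then $W\asymp\Phi(L)\log(1/\varepsilon)$.*

*Proof.* The upper bound is Theorem 1. An algorithm of cost at most $W$ has budget $N_i=W/\pi_i$. By Theorem 2, $W\gtrsim\log(1/\varepsilon)\max_i\pi_i(v_j)_i$ for some $j$. This maximum is comparable to the $j$th term of $\Phi(1)$. For the last assertion, note that $L=1$ if $\zeta=\alpha$, and use $v_4^L$ if $\sigma\ge\alpha\beta$. □

## 4. Examples

We illustrate the results by two examples. Both follow from the theorems and involve no computation.

In the first, only $\kappa(A)\le\alpha^2$ and $\kappa(S)\le\sigma^2$ are known, and only products are allowed. This is the usual setting of inexact SOR-like and Uzawa methods. Thus $\zeta=\alpha$, $\beta=\alpha\sigma$ and $N_2=N_4=0$. Since $v_4\ge v_3$, only Methods 2 and 3 remain. For $\alpha,\sigma\ge K_0$ and high accuracy, the attainable numbers $n_A,n_B$ of products per digit are described, up to absolute constants, by

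$$n_A\gtrsim\alpha,\qquad n_B\gtrsim\sigma,\qquad n_A+n_B\gtrsim\alpha\sigma. \tag{13}$$

Method 3 attains the first bound, so its number of products with $A$ does not depend on the quality of the Schur complement preconditioner. Method 2 attains the second bound. By the third, no algorithm attains both as $\alpha,\sigma\to\infty$. This contrasts with the simultaneous optimality in [10, 16].

In the second example, take $\sigma=t$, $\zeta=t^2$, $\alpha=t^3$ and $\beta=t^4$, with $t\to\infty$. Table 1 gives the order of the cost per digit of each method for five sets of prices.

**Table 1.** Cost per digit, with the smallest entry of each row in bold.

| $(\pi_1,\pi_2,\pi_3,\pi_4)$ | Method 1 | Method 2 | Method 3 | Method 4 | Method 5 |
|---|---|---|---|---|---|
| $(1,1,1,1)$ | $\mathbf{t}$ | $t^4$ | $t^4$ | $t^6\log t$ | $t^2$ |
| $(1,t^6,t^3,t^6)$ | $t^7$ | $\mathbf{t^4}$ | $t^7$ | $t^9\log t$ | $t^8$ |
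| $(t,t^6,1,t^6)$ | $t^7$ | $t^5$ | $\mathbf{t^4}$ | $t^6\log t$ | $t^8$ |
| $(t^4,t^7,1,t^7)$ | $t^8$ | $t^8$ | $t^7$ | $\mathbf{t^6\log t}$ | $t^9$ |
| $(1,t^2,1,1)$ | $t^3$ | $t^4$ | $t^4$ | $t^6\log t$ | $\mathbf{t^2}$ |

Each method beats the other four by an unbounded factor in one row. So none of them can be omitted.

To summarize, within the model (O1)–(O4) and under the hypotheses of Theorem 2, further parameters, longer recurrences, adaptivity and randomization improve on the best of the five methods by at most $O(L)$ in the worst case. They gain only a constant factor when $\zeta=\alpha$ or $\sigma\ge\alpha\beta$. The exact logarithmic factor in the remaining range is not determined here.
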